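# The Eigenvalue-ratio Estimator for Matrix-variate Factor Models with Missing Observations: Sharp Thresholds and Limit Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a matrix-valued panel is incomplete, the number of factors can be chosen from the eigenvalue ratios of a re-weighted covariance matrix. We determine when this rule works. Suppose that $a$ units with $b$ features are followed for $T$ periods. If units drop out at a fixed number of dates, the rule is consistent if and only if $a=o(T)$. For block patterns we derive its limit law, in which the excess number of factors is the positive index of a Gaussian matrix. If dropout is spread over $J\to\infty$ dates and $a=o(bT)$, the rule is consistent if and only if $\min\{a/(TJ^{5/2}),\,b/(T^{1/2}J^3)\}\to0$. We also find the exact order of the ridge correction needed to restore consistency. The results explain a loss of accuracy in the simulations of Zhang et al. (2025), where the success probability tends to $0.025$ as $a=b$ outgrows $T$.

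## 1 Introduction

Panels of countries by indicators, or firms by characteristics, lose units as time passes. For such data, Zhang, Liang, Xu, Yu and Tian (2025) estimate a matrix factor model from a re-weighted covariance matrix, each entry of which is averaged over the observations that two units share. Their theory takes the number of factors as known. In practice they select it by maximizing the ratio of consecutive eigenvalues.

One of their tables contains an oddity. When a quarter of the units drop out together and $T=50$, the frequency of correct selection falls from $0.862$ to $0.768$ to $0.676$ as $a=b$ grows from $50$ to $100$ to $200$. A larger cross-section is supposed to make strong factors easier to count. This paper asks whether the decline continues, and for which dimensions and dropout schedules the ratio rule can be trusted.

The cause is that different pairs of units average the factors over different periods. The mismatch has order $T^{-1/2}$, however large $a$ and $b$ are. Its positive directions create eigenvalues of order $T^{-1/2}$. Its negative directions interact with the noise and create further positive eigenvalues, of order $b^{-1}T^{-1/2}$. Both tiers vanish asymptotically, but the ratio across the gap below the first tier can exceed the ratio at the true rank.

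For complete data, ratio rules were developed by Lam and Yao (2012) and Ahn and Horenstein (2013), and used for matrix data by Wang, Liu and Chen (2019) and Chen and Fan (2023). Adding a ridge to the eigenvalues is due to Xia, Xu and Zhu (2015).

For entries missing at random, Jin, Miao and Su (2021) and Zeng, Zeng and Zhu (2026) give consistent estimators of the number of factors, and Jurczak and Rohde (2017) describe the spectrum of the re-weighted matrix. Cheng et al. (2026) study spiked eigenvalues and eigenvectors under missing observations. For general patterns, Xiong and Pelger (2023) show that re-weighting adds a variance term to the estimated loadings. The closest work is Cen and Lam (2025). They bound the corresponding term for tensor data and prove consistency of a perturbed ratio rule, under more general noise than ours. We know of no earlier necessary condition or limit law for the ratio rule under block or staggered missingness.

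We make three contributions. First, for dropout at finitely many dates we give a necessary and sufficient condition for consistency, with or without a ridge. It includes the vector model $b=1$. Second, for block patterns we find the tiers of the spectrum and the limit law of the estimator. Third, we find the sharp threshold when the number of dropout dates grows.

### 1.1 Notation and Organization

We write $[n]=\{1,\dots,n\}$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $|\cdot|$ denotes Euclidean norm, cardinality or length. Eigenvalues $\lambda_j(\cdot)$ are in decreasing order. The positive index of a symmetric matrix or quadratic form is $n_+(\cdot)$.

Limits are taken as $a,T\to\infty$, and $b$ is arbitrary unless stated otherwise. "W.h.p." means with probability tending to one. The constants $c,K>0$ may change from line to line, and $\asymp$ means equality up to such constants.

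Section 2 describes the model and the estimator, and Section 3 states the results. Section 4 applies them to the simulations of Zhang et al. (2025). Section 5 concludes, and Appendix A contains the proofs.

## 2 Model and Estimation

### 2.1 Model

The observations follow
$$Y_t=RF_tC^\top+E_t\in\mathbb R^{a\times b},\qquad t\in[T],$$
where $F_t$ is $k\times r$ and $k,r$ are fixed. We write $R_i$, $Y_{t,i}$ and $e_{t,i}$ for the $i$th rows of $R$, $Y_t$ and $E_t$, viewed as column vectors. Put
$$G_t=b^{-1}F_tC^\top CF_t^\top .$$

### 2.2 Missing Observations

The rows are divided into nonrandom cohorts $I_1,\dots,I_J$. A row in $I_j$ is fully observed at the times in $A_j\subset[T]$ and is missing otherwise. Since $J=a$ is allowed, this describes any pattern in which whole rows go missing. Write $A_{jl}=A_j\cap A_l$. We study two families in detail.

**A. Block missing.** Here $J\ge2$ is fixed and $|I_j|/a\to\pi_j>0$. Also $A_j=\{t:t/T\in\mathcal A_j\}$, where $\mathcal A_j\subset[0,1]$ is a finite union of intervals.

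- The pattern is *nested* if $\mathcal A_j=[0,\tau_j]$ with $0<\tau_1<\dots<\tau_J\le1$. Simultaneous missingness in Zhang et al. (2025) is the nested case with $J=2$.
- The pattern is *rotating* if $J\ge3$ and $\mathcal A_j=[0,1]\setminus((j-1)/J,\,j/J]$.

**B. Staggered missing.** Here $J\to\infty$, with $J=o(a)$ and $J\log T=o(T)$. For a fixed $\tau\in(0,1)$,
$$A_j=[T_j],\qquad T_j=T-(J-j)n,\qquad n=\lfloor\tau T/J\rfloor .$$
The complete cohort has $|I_J|\asymp a$, and $|I_j|\asymp a/J$ uniformly in $j<J$.

### 2.3 Estimation

For these patterns, the re-weighted matrix of Zhang et al. (2025) is
$$\widehat M_{ii'}=\frac1{ab|A_{jl}|}\sum_{t\in A_{jl}}Y_{t,i}^\top Y_{t,i'},\qquad i\in I_j,\ i'\in I_l .$$
We apply it without further centring. Up to scale it is also the matrix of Cen and Lam (2025) and, for $b=1$, that of Xiong and Pelger (2023).

Let $\hat\lambda_j=\lambda_j(\widehat M)$. The ratio estimator and its ridge version are
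$$\hat k=\hat k(0)=\arg\max_{j\le k_{\max}}\frac{\hat\lambda_j}{\hat\lambda_{j+1}},\qquad
\hat k(\xi)=\arg\max_{j\le k_{\max}}\frac{\max(\hat\lambda_j,0)+\xi\hat\lambda_1}{\max(\hat\lambda_{j+1},0)+\xi\hat\lambda_1}\quad(\xi>0).$$
Ratios with a zero denominator are ignored. We assume $k\le k_{\max}\le\lceil a/2\rceil$, and also $k_{\max}\ge kJ$ under patterns A and B. The choices $\lceil a/2\rceil$ and $\lceil a/3\rceil$ suggested by Zhang et al. qualify.

## 3 Theoretical Results

**Assumption 1 (Overlap).** $|A_{jl}|\ge q_0T$ for all $j,l$ and some $q_0>0$.

**Assumption 2 (Factors).** The process $F_t$ is stationary and $\mathbb EG_t\to\Sigma\succ0$. For every $A\subset[T]$,
$$\mathbb E\Big\|\sum_{t\in A}(G_t-\mathbb EG_t)\Big\|^2\le K|A|.$$
The process $T^{-1/2}\sum_{t\le xT}(G_t-\mathbb EG_t)$ converges in finite-dimensional distributions to a Brownian motion $B(x)$, and $B(1)$ has a density on the symmetric $k\times k$ matrices.

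**Assumption 3 (Loading matrices).** The loadings are nonrandom, with $R^\top R/a\to\Sigma_R\succ0$ and $C^\top C/b\to\Sigma_C\succ0$. Under pattern A, each matrix $|I_j|^{-1}\sum_{i\in I_j}R_iR_i^\top$ tends to $\Sigma_R$. Under pattern B, the eigenvalues of these matrices lie in $[c,K]$.

**Assumption 4 (Error).** The entries of the $E_t$ are i.i.d. $N(0,\sigma^2)$ with $\sigma>0$, independent of the factors.

Assumption 2 holds, for example, if the $\mathrm{vec}(F_t)$ are i.i.d. $N(0,\Sigma_F)$ with $\Sigma_F\succ0$. Zhang et al. assume that averages of $G_t$ converge at rate $(bT)^{-1/2}$. For random factors such as those they simulate, the rate is $T^{-1/2}$.

Let $d_1\ge\dots\ge d_k>0$ be the eigenvalues of $\Sigma_R\Sigma$. Under pattern A, put $\mathcal A_{jl}=\mathcal A_j\cap\mathcal A_l$, $q_{jl}=|\mathcal A_{jl}|$ and $B(\mathcal A)=\int_{\mathcal A}dB$. For $y=(y_1,\dots,y_J)\in(\mathbb R^k)^J$, define
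$$\mathcal G(y)=\sum_{j,l}\frac{y_j^\top B(\mathcal A_{jl})y_l}{q_{jl}},\qquad
\mathcal D(y)=\sum_j\frac{y_j^\top\Sigma_R^{-1}y_j}{\pi_j},$$
$$\mathcal W(y)=\sigma^2\sum_l\pi_l\int_0^1\Big|\Sigma^{1/2}\sum_j\frac{1_{\mathcal A_{jl}}(x)}{q_{jl}}\,y_j\Big|^2dx .$$

Let $\mathcal Y=\{y:\sum_jy_j=0\}$, a space of dimension $m=k(J-1)$. We call the pattern *regular* if $\mathcal G|_{\mathcal Y}$ is almost surely nondegenerate. In that case $\mathcal W$ is positive definite (see the proof of Lemma 3). With all forms restricted to $\mathcal Y$, define:

- $p=n_+(\mathcal G)$;
- $\mu_1\ge\dots\ge\mu_p$, the positive roots of $\det(\mathcal G-\mu\mathcal D)=0$;
- $\nu_1\ge\dots\ge\nu_{m-p}$, the positive roots of $\det(\nu\mathcal G+\mathcal W)=0$, with $\nu_1=0$ if $p=m$.

**Proposition 1.** *Nested and rotating patterns are regular. For a nested pattern, $p$ is a sum of $J-1$ independent copies of $n_+(B(1))$, so $P(p=m)>0$. For a rotating pattern, $0<p<m$ almost surely.*

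**Theorem 1.** *Let Assumptions 1–4 hold, and let $\xi\ge0$ be nonrandom with $\xi\to0$.*

*(i) For any pattern, $P(\hat k(\xi)=k)\to1$ if $T(\xi+1/a)\to\infty$.*

*(ii) For a regular pattern A with $P(p=m)>0$, this condition is also necessary.*

*In particular, for every nested pattern and every sequence $b$, $\hat k$ is consistent if and only if $a=o(T)$.*

The choice $\xi=T^{-1/2}$ therefore always works. For a nested pattern with $a\ge cT$, a vanishing ridge works exactly when $T\xi\to\infty$.

**Theorem 2.** *Let Assumptions 1–4 hold with a regular pattern A. Suppose that $b\to\infty$ and $a=o(bT)$.*

*(i) The data and $B$ can be coupled so that $\hat\lambda_j=(1+o_p(1))(\sigma^2/a+\lambda_j^*)$ uniformly in $j\le a-kJ$, where*
$$(\lambda_j^*)=\Big(d_1,\dots,d_k;\ \ \frac{\mu_1}{\sqrt T},\dots,\frac{\mu_p}{\sqrt T};\ \ \frac{\nu_1}{b\sqrt T},\dots,\frac{\nu_{m-p}}{b\sqrt T};\ \ 0,0,\dots\Big).$$

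*(ii) If $T/a\to\alpha\in[0,\infty)$ and $\sqrt T/b\to\beta\in[0,\infty]$, then*
$$\hat k\xrightarrow{\ d\ }k+p\cdot1\{\mu_1\mu_p>d_k(\sigma^2\alpha+\nu_1\beta)\}.$$
*Here $0\cdot\infty=0$, and the right side is $k$ when $p=0$.*

When $\alpha=\beta=0$ the limit is $k+p$, whatever the noise variance. For a rotating pattern, the probability of selecting the true rank then tends to zero, although each row misses only a fraction $1/J$ of the periods.

**Theorem 3.** *Let Assumptions 1–4 hold with pattern B. Suppose that the $\mathrm{vec}(F_t)$ are i.i.d. $N(0,\Sigma_F)$ with $\Sigma_F\succ0$, and that $a=o(bT)$. Put*
$$\Theta=\min\Big\{\frac a{TJ^{5/2}},\ \frac b{T^{1/2}J^3}\Big\}.$$
*Then $P(\hat k=k)\to1$ if and only if $\Theta\to0$. If $\Theta\to\infty$, then $\hat k/J\to k/2$ in probability.*

For $a=b$ the condition is $a=o(TJ^{5/2})$. Spreading the same amount of dropout over more dates thus protects the ratio rule. Beyond the threshold, however, it selects about $kJ/2$ factors.

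## 4 Simulation Evidence

We ran no new simulations. We compare the theory with Setting 1 of Zhang et al. (2025) under their missing pattern II.

In that design $k=r=3$, $a=b$ and $\sigma=1$. The factors have independent standard normal entries. The loadings, on which we condition, have independent $N(1,1)$ entries. A quarter of the rows leave at time $3T/4$. Hence $\Sigma_R=\Sigma_C=I+\mathbf 1\mathbf 1^\top$, $\Sigma=6I$ and $d_3=6$.

Since $\mathrm{tr}\,\Sigma_C^2=18$, $B(1)$ has the law of $\sqrt{18}\,\Xi$. Here $\Xi$ is a $3\times3$ matrix from the Gaussian orthogonal ensemble with unit off-diagonal variance. For $y=(-u,u)$,
$$\mathcal G(y)\overset d=\sqrt6\,u^\top\Xi u,\qquad \mathcal D(y)=\tfrac{16}3\,u^\top\Sigma_R^{-1}u .$$
Let $\eta_1\ge\dots\ge\eta_p$ be the positive eigenvalues of $\Sigma_R^{1/2}\Xi\Sigma_R^{1/2}$. If $T/a\to\alpha<\infty$, Theorem 2 gives
$$P(\hat k\ne3)\to P\big(p\ge1,\ \eta_1\eta_p>256\alpha/9\big).$$

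The success rate should therefore depend mainly on $a/T$ and decrease in it. The table rearranges the nine frequencies of $(\hat k,\hat r)=(3,3)$ reported in their Appendix B. The column covariance matrix has constant weights under this pattern, so the mechanism studied here affects only $\hat k$.

| $a/T$ | 1/4 | 1/2 | 1 | 2 | 4 |
|---|---|---|---|---|---|
| $T=50$ | | | 0.862 | 0.768 | 0.676 |
| $T=100$ | | 0.958 | 0.896 | 0.746 | |
| $T=200$ | 0.980 | 0.978 | 0.914 | | |

The frequencies behave as predicted. The matrix $\Xi$ is positive definite with probability $(\pi-2\sqrt2)/(4\pi)\approx0.025$ (see Bhargava et al., 2016). By symmetry, as $a/T\to\infty$ the probabilities of $\hat k=3,4,5,6$ tend to approximately
$$0.025,\qquad0.475,\qquad0.475,\qquad0.025 .$$
For $a=b$, this is exactly the regime $\sqrt{bT}/a\to0$ in which Zhang et al. state asymptotic normality of the loadings.

## 5 Conclusion

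Under block missingness, enlarging the cross-section can destroy the consistency of the eigenvalue-ratio rule, even with strong factors and white Gaussian noise. We located the threshold for fixed and growing numbers of dropout dates, and showed that any vanishing ridge of larger order than $1/T$ removes the problem. Our results do not cover correlated noise or patterns that vary across the columns of a row. Theorems 2 and 3 also require $a=o(bT)$.

## Appendix A. Proofs of the Theorems

### A.1 Proof of Proposition 1

For a nested pattern, put $u_j=\sum_{l\ge j}y_l$. Then $\mathcal Y=\{u_1=0\}$, and on this space
$$\mathcal G=\sum_{j\ge2}u_j^\top\Big(\frac{B(\tau_j)}{\tau_j}-\frac{B(\tau_{j-1})}{\tau_{j-1}}\Big)u_j .$$
By time inversion of Brownian motion, the matrices in parentheses are independent. The $j$th has the law of $(\tau_{j-1}^{-1}-\tau_j^{-1})^{1/2}B(1)$. This proves the nested case.

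For a rotating pattern, put $P_j=B(j/J)-B((j-1)/J)-B(1)/J$, so that $\sum_jP_j=0$. Then
$$\frac{B(\mathcal A_{jl})}{q_{jl}}=B(1)-\frac J{J-2}(P_j+P_l)\quad(j\ne l),\qquad \frac{B(\mathcal A_{jj})}{q_{jj}}=B(1)-\frac J{J-1}P_j .$$
Therefore, on $\mathcal Y$,
$$\mathcal G(y)=\frac{J^2}{(J-1)(J-2)}\sum_jy_j^\top P_jy_j .$$
Its determinant is a polynomial in $(P_1,\dots,P_{J-1})$, a vector that has a density. The polynomial is nonzero at $P_1=\dots=P_{J-1}=I$, so the pattern is regular. The trace of $\mathcal G|_{\mathcal Y}$ is proportional to $\sum_j\mathrm{tr}\,P_j=0$, so the form is indefinite. ∎

### A.2 Proof of Theorem 1

Let $\Gamma$ be the $kJ\times kJ$ matrix with blocks $|A_{jl}|^{-1}\sum_{t\in A_{jl}}G_t$. Define two $a\times kJ$ matrices $U$ and $Z$ as follows. For $i\in I_l$, row $i$ of $U$ has $R_i$ in block $l$ and zeros elsewhere, and block $j$ of row $i$ of $Z$ is
$$\frac1{b|A_{jl}|}\sum_{t\in A_{jl}}F_tC^\top e_{t,i}.$$
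For $i\in I_j$ and $i'\in I_l$, let $N_{ii'}=(b|A_{jl}|)^{-1}\sum_{t\in A_{jl}}e_{t,i}^\top e_{t,i'}$. Expanding the product $Y_{t,i}^\top Y_{t,i'}$ gives
$$\widehat M=H+N/a,\qquad H=(U\Gamma U^\top+UZ^\top+ZU^\top)/a. \tag{1}$$
Put $M_0=R(\mathbb EG_t)R^\top/a$. It has rank $k$, and its nonzero eigenvalues tend to $d_1,\dots,d_k$.

**Lemma 1.** *Both $\|H-M_0\|_F$ and $\varepsilon:=\|\widehat M-M_0-\sigma^2I/a\|_F$ are $O_p(T^{-1/2})$.*

*Proof.* By Assumptions 1, 2 and 4, the $(i,i')$ entry of either matrix has second moment at most $K(1+|R_i|^2)(1+|R_{i'}|^2)/(a^2T)$. Sum over $i$ and $i'$. ∎

We use a standard bound. Let $X_1,\dots,X_L\in\mathbb R^d$ be independent centred Gaussian vectors with covariances at most $I$. With probability at least $1-2e^{-h}$,
$$\Big\|\frac1L\sum_i(X_iX_i^\top-\mathbb EX_iX_i^\top)\Big\|\le K\Big(\sqrt{\frac{d+h}L}+\frac{d+h}L\Big). \tag{2}$$
This follows from Bernstein's inequality on a $1/4$-net, as in Vershynin (2018, Theorem 4.6.1).

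**Lemma 2.** *Under pattern A or B, w.h.p. $\|N-\sigma^2I\|\le K\{\sqrt{a/(bT)}+a/(bT)\}$.*

*Proof.* Let $\widetilde E$ be the $a\times bT$ noise matrix with its missing entries set to zero. Then $N-\sigma^2I$ is the Hadamard product of the weights $T/|A_{jl}|$ with $(bT)^{-1}(\widetilde E\widetilde E^\top-\mathbb E\widetilde E\widetilde E^\top)$. By (2) with $h=a$, it suffices to show that the weights increase the spectral norm by a bounded factor.

Under pattern A this holds because they are constant on each of $J^2$ blocks. Under pattern B they equal $q_0^{-1}-\min(w_j,w_l)$, where $w_j=q_0^{-1}-T/T_j\ge0$. This is a difference of two positive semidefinite matrices with diagonals at most $q_0^{-1}$. Schur's bound for Hadamard products gives the factor $2/q_0$. ∎

Put $D=U^\top U/a$ and $\Omega=\mathbb E(Z^\top Z\mid F_1,\dots,F_T)/a$. The next lemma reduces the problem to dimension $kJ$. Its error is relative, so it applies to very small eigenvalues too.

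**Lemma 3.** *Assume a regular pattern A, or pattern B with the factors of Theorem 3. Then w.h.p. $H$ has exactly $kJ$ positive and $kJ$ negative eigenvalues. Moreover, $\lambda_j(H)=(1+o_p(1))s_j$ uniformly in $j\le kJ$, where $s_1\ge\dots\ge s_{kJ}>0$ satisfy*
$$\#\{j:s_j>s\}=n_+(\Gamma+\Omega/s-sD^{-1})\qquad\text{for all }s>0. \tag{3}$$

*Proof.* Given the factors, the rows of $Z$ are independent centred Gaussian vectors. A row in $I_l$ has covariance $\Omega_l$, where
$$y^\top\Omega_ly=\frac{\sigma^2}b\sum_th_{lt}^\top G_th_{lt},\qquad h_{lt}=\sum_j\frac{1\{t\in A_{jl}\}}{|A_{jl}|}\,y_j .$$
We first show that w.h.p. $\Omega\succ0$ and $\Omega_l\preceq K\Omega$ for all $l$.

*Pattern A.* We have $\Omega\succeq(|I_l|/a)\Omega_l$, and $bT\Omega\to\mathcal W$ in probability. Suppose that $\mathcal W(y)=0$. Then $\sum_j1_{\mathcal A_{jl}}y_j/q_{jl}=0$ almost everywhere, for each $l$. Integrating against $dx$ gives $y\in\mathcal Y$. Integrating against $dB$ shows that $y$ is in the kernel of $\mathcal G$. Regularity forces $y=0$.

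*Pattern B.* Set $T_0=0$. Since $n/\log T\to\infty$, (2) shows that w.h.p. the average of $G_t$ over every block $(T_{j-1},T_j]$ lies between $cI$ and $KI$. The vector $h_{lt}$ is constant on these blocks, so $y^\top\Omega_ly\asymp b^{-1}\sum_t|h_{lt}|^2$.

Put $u_j=\sum_{l\ge j}y_l$ and $\psi_j=1_{[T_j]}/T_j$. Then
$$h_{l\cdot}=u_1\psi_l+\sum_{j=2}^l(u_j-u_1)(\psi_j-\psi_{j-1}).$$
The functions on the right are orthogonal. Their squared norms are $1/T_l$ and $1/T_{j-1}-1/T_j\asymp1/(TJ)$. Hence
$$y^\top\Omega_ly\asymp\frac1{bT}\Big(|u_1|^2+\frac1J\sum_{j=2}^l|u_j|^2\Big). \tag{4}$$
As $|I_J|\asymp a$, this gives $\Omega_l\preceq K\Omega_J$ and $\Omega\asymp\Omega_J\succ0$.

*Reduction.* Let $U_0=U(aD)^{-1/2}$ and $Z_0=Z(a\Omega)^{-1/2}$. Then $U_0^\top U_0=I$, and (2) gives $\|Z_0^\top Z_0-I\|=O_p(\sqrt{J/a})$. For unit vectors $v,w$, the variable $v^\top U_0^\top Z_0w$ is conditionally Gaussian with variance at most $K/a$. A net argument gives $\|U_0^\top Z_0\|=O_p(\sqrt{J/a})$. So all singular values of $[U_0,Z_0]$ are $1+o_p(1)$. Also
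$$H=[U_0,Z_0]\,\widetilde H\,[U_0,Z_0]^\top,\qquad
\widetilde H=\begin{pmatrix}D^{1/2}\Gamma D^{1/2}&D^{1/2}\Omega^{1/2}\\ \Omega^{1/2}D^{1/2}&0\end{pmatrix}.$$
The matrix $\widetilde H$ is nonsingular, and its form vanishes on a subspace of half the dimension. It therefore has $kJ$ eigenvalues of each sign. Call the positive ones $s_j$.

Ostrowski's theorem states that, for nonsingular $P$, $\lambda_j(P\widetilde HP^\top)/\lambda_j(\widetilde H)$ lies between the extreme eigenvalues of $PP^\top$ (Horn and Johnson, 2013, Theorem 4.5.9). Applying it to the positive polar factor of $[U_0,Z_0]$ gives the claims about $H$. Taking the Schur complement of the block $-sI$ in $\widetilde H-sI$ gives (3). ∎

Under pattern A, write
$$\sqrt T\,y^\top\Gamma y=\sqrt T\,\Big|(\mathbb EG_t)^{1/2}\sum_jy_j\Big|^2+\mathcal G_T(y).$$
By Assumption 2 and Skorokhod's representation, we may suppose that $\mathcal G_T\to\mathcal G$ and $bT\Omega\to\mathcal W$ almost surely. Also $D^{-1}\to\mathcal D$.

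The first term in the display vanishes on $\mathcal Y$ and is at least $c\sqrt T|y|^2$ on its $k$-dimensional orthogonal complement. A Schur complement therefore gives the following fact. If forms $\mathcal P_T$ converge to $\mathcal P$, and $\mathcal G+\mathcal P$ is nondegenerate on $\mathcal Y$, then eventually
$$n_+(\sqrt T\,\Gamma+\mathcal P_T)=k+n_+\big((\mathcal G+\mathcal P)|_{\mathcal Y}\big). \tag{5}$$

*Proof of Theorem 1.* (i) Put $\omega=\xi+1/a$ and $\tilde\lambda_j=\max(\hat\lambda_j,0)+\xi\hat\lambda_1$. By Lemma 1, $\tilde\lambda_j\to d_j$ in probability for $j\le k$. For $j>k$, w.h.p. $\tilde\lambda_j\le K(\omega+\varepsilon)$.

We claim that w.h.p. $\tilde\lambda_{k_{\max}+1}\ge c\omega$. This is clear when $\xi\ge1/a$. Along a subsequence with $\xi<1/a$, we have $a=o(T)$. By the Hoffman–Wielandt inequality, the number of eigenvalues below $\sigma^2/(2a)$ is then at most $4a^2\varepsilon^2/\sigma^4=o_p(a)$. This proves the claim.

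The ratios before $k$ are bounded. The ratio at $k$ is at least $c/(\omega+\varepsilon)$, which diverges. Later ratios are at most $K(\omega+\varepsilon)/\omega$. Since
$$(\omega+\varepsilon)^2/\omega\le2\omega+2\varepsilon^2/\omega=o_p(1),$$
the maximum is at $k$ w.h.p.

(ii) If the condition fails, pass to a subsequence with $\omega\le K/T$. Lemma 2 gives $\|N\|/a\le K/T$ w.h.p. By Lemma 3, $\hat\lambda_{kJ+1}\le K/T$.

This eigenvalue is positive. Indeed, on vectors supported in $I_1$ and orthogonal to the columns of $R$, the form of $\widehat M$ equals that of $N/a$. There it is a Wishart form whose rank tends to infinity.

Fix $\kappa>0$. The support of the Gaussian form $\mathcal G|_{\mathcal Y}$ is a linear space containing a positive definite form. So the event that $\mathcal G-\kappa\mathcal D$ is positive definite on $\mathcal Y$ has positive probability.

On this event, drop the positive term $\Omega/s$ in (3) and apply (5). We get $s_{kJ}>\kappa/\sqrt T$ eventually. Hence $\hat\lambda_{kJ}\ge\kappa/(2\sqrt T)$, outside a set of vanishing probability. The ratio at $kJ$ is then at least $c\kappa\sqrt T$, while the ratio at $k$ is at most $K\sqrt T/\kappa$. Taking $\kappa$ large shows that $P(\hat k(\xi)\ne k)$ stays away from zero along the subsequence. ∎

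### A.3 Proof of Theorem 2

(i) Since $a=o(bT)$, (1) and Lemmas 2 and 3 give
$$\hat\lambda_j=(1+o_p(1))(s_j+\sigma^2/a)\quad\text{uniformly in }j\le a-kJ, \tag{6}$$
where $s_j=0$ for $j>kJ$. Lemma 1 identifies the limits of the first $k$ eigenvalues.

Apply (3) and (5) first with $s=x/\sqrt T$ and then with $s=x/(b\sqrt T)$. The limits $\mathcal P$ are $-x\mathcal D$ and $\mathcal W/x$, respectively. For every $x>0$ distinct from the $\mu_j$ and $\nu_j$, we obtain eventually
$$\#\{j:\sqrt Ts_j>x\}=k+\#\{j:\mu_j>x\},$$
$$\#\{j:b\sqrt Ts_j>x\}=k+p+\#\{j:\nu_j>x\}.$$
Thus $\sqrt Ts_{k+j}\to\mu_j$ for $j\le p$, and $b\sqrt Ts_{k+p+j}\to\nu_j$ for $j\le m-p$.

(ii) Ratios within a tier are $O_p(1)$. If $p<m$, the ratio at $kJ$ is $O_p(1+a/(b\sqrt T))=o_p(\sqrt T)$.

If $p=0$, the ratio at $k$ has order $\min(a,b\sqrt T)$, which dominates $\sqrt T$. So $\hat k=k$ w.h.p. on that event.

If $p\ge1$, only the indices $k$ and $k+p$ can compete, and in probability
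$$\frac{\hat\lambda_k}{\sqrt T\,\hat\lambda_{k+1}}\to\frac{d_k}{\mu_1},\qquad
\frac{\hat\lambda_{k+p}}{\sqrt T\,\hat\lambda_{k+p+1}}\to\frac{\mu_p}{\sigma^2\alpha+\nu_1\beta}\in[0,\infty].$$
It remains to exclude a tie. Multiplying $\mathcal G$ by $h>0$ multiplies $\mu_1\mu_p$ by $h^2$ and $\nu_1$ by $1/h$. Each ray in the support of $\mathcal G|_{\mathcal Y}$ therefore contains at most one tie, so ties have probability zero. ∎

### A.4 Proof of Theorem 3

We turn (3) into a random Schrödinger form on a path. Three tools are borrowed from the study of such operators: Dirichlet decoupling, an estimate of the type of Wegner (1981), and the band-edge length scale of Derrida and Gardner (1984).

**Reduction to a path.** Let $\bar G_j$ be the average of $G_t$ over $[T_j]$, with $\bar G_0=0$. Put
$$g_j=\sqrt{TJ}\,(\bar G_j-\bar G_{j-1}),\qquad \delta=J/b,\qquad x_*=\sqrt TJ^{3/2}/a .$$
In the coordinates $u_j=\sum_{l\ge j}y_l$,
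$$\sqrt{TJ}\,y^\top\Gamma y=\sum_ju_j^\top g_ju_j,\qquad y^\top D^{-1}y\asymp J\sum_{j<J}|u_j-u_{j+1}|^2+|u_J|^2 .$$
For $x>0$, define
$$Q_x(u)=\sum_{j=1}^Ju_j^\top g_ju_j+\frac\delta x\Big(J|u_1|^2+\sum_{j\ge2}|u_j|^2\Big)-x\Big(\sum_{j<J}|u_j-u_{j+1}|^2+\frac{|u_J|^2}J\Big).$$
This form is decreasing in $x$. Let $\mathcal N(x)=n_+(Q_x)$, and let $x_1\ge\dots\ge x_{kJ}>0$ be the jump points of $\mathcal N$, counted with multiplicity. Set $x_j=0$ for $j>kJ$.

Take $x=s\sqrt TJ^{3/2}$. By (4), w.h.p. $\sqrt{TJ}$ times the form in (3) lies between $Q_{Kx}$ and $Q_{x/K}$, for all $s$. Hence $s_j\asymp x_j/(\sqrt TJ^{3/2})$. Formula (6) also holds under pattern B. So w.h.p., uniformly in $j\le k_{\max}$,
$$\frac{\hat\lambda_j}{\hat\lambda_{j+1}}\asymp\rho_j:=\frac{x_j+x_*}{x_{j+1}+x_*}. \tag{7}$$
By Lemma 1,
$$x_1\asymp x_k\asymp\sqrt TJ^{3/2}\ \text{ w.h.p.},\qquad x_{k+1}=O_p(J^{3/2}). \tag{8}$$

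Let $\mathfrak n(v)$ be the total number of eigenvalues of $g_2,\dots,g_J$ that exceed $v$. The last bracket in $Q_x$ lies between $0$ and $4\sum_j|u_j|^2$, and w.h.p. $g_1\succ4I$. Therefore
$$\mathcal N(x)\le k+\mathfrak n(-\delta/x)\quad(x>0),\qquad \mathcal N(x)\ge k+\mathfrak n(4x-\delta/x)\quad(0<x\le1). \tag{9}$$

**The random coefficients.** For $j\ge2$ we have $g_j=c_j(\zeta_j-m_j)$, where $c_j=\sqrt{TJn}/T_j\asymp1$ and
$$\zeta_j=n^{-1/2}\sum_{T_{j-1}<t\le T_j}(G_t-\mathbb EG_t),\qquad m_j=\sqrt n\,(\bar G_{j-1}-\mathbb EG_t).$$
The $\zeta_j$ are i.i.d. Each $m_j$ is measurable with respect to $\mathcal F_{j-1}=\sigma(F_t:t\le T_{j-1})$. Kolmogorov's inequality gives
$$\max_j\|m_j\|=O_p(J^{-1/2}). \tag{10}$$
When computing conditional probabilities, we replace $m_j$ by $m_j1\{\|m_j\|\le1\}$. W.h.p. this changes none of the $g_j$.

**Lemma 4.** *For large $T$ and $j\ge2$, the following hold conditionally on $\mathcal F_{j-1}$.*

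*(a) The expected number of eigenvalues of $g_j$ in an interval $V$ is at most $K|V|$.*

*(b) If $V\subset[-1,1]$, then $g_j$ has an eigenvalue in $V$ with probability at least $c|V|$.*

*(c) The probability that $g_j\preceq-2I$ is at least $c$.*

*In addition, $\mathfrak n(0)/J\to k/2$ in probability.*

*Proof.* The matrix $\zeta_j$ is a surjective affine image of a $kr\times kr$ Wishart matrix with $n\to\infty$ degrees of freedom. Its density $f_T$ is therefore log-concave for large $T$. It converges weakly to a nondegenerate centred Gaussian density $f$.

For log-concave densities converging weakly to a Gaussian density, Cule and Samworth (2010, Proposition 2) give
$$\sup_ge^{\|g\|_F}|f_T(g)-f(g)|\to0 .$$
So the conditional density of $g_j$ is at most $Ke^{-c\|g\|_F}$, and it is at least $c$ on $\{\|g\|\le3\}$. This proves (c). Integrating these two bounds in eigenvalue coordinates, where the Jacobian is $\prod_{h<h'}|\lambda_h-\lambda_{h'}|$, proves (a) and (b).

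Finally, (10) and the $L^1$ convergence of $f_T$ show that $\mathbb E(n_+(g_j)\mid\mathcal F_{j-1})=k/2+o_p(1)$, uniformly in $j$. The law of large numbers for bounded martingale differences gives the last claim. ∎

The next lemma locates the jump points. Define three intervals, the last two of which may be empty:
$$\mathcal Z_1=[\max(1,\delta^{3/2}),\,J^{3/2}],\qquad \mathcal Z_2=[\max(J^{-1},\sqrt\delta),\,1],\qquad \mathcal Z_3=[\delta,\,\min(\delta J,\sqrt\delta)].$$

**Lemma 5.** *For every nonrandom sequence $x\in\mathcal Z_1\cup\mathcal Z_2\cup\mathcal Z_3$,*
$$\min_{j\le kJ}|\log(x_j/x)|=O_p(1).$$

*Proof.* It suffices to show that w.h.p. $\mathcal N(x/\theta)>\mathcal N(\theta x)$, for every sequence $\theta\to\infty$. By monotonicity we may assume $\theta\le J$. Passing to subsequences, we treat the three intervals separately.

*Case $x\in\mathcal Z_1$.* Put $\ell=\lceil\min(\theta^{1/3}x^{2/3},\,\theta^{-1/3}J)\rceil$. Then $\ell\to\infty$, $\ell=o(J)$ and
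$$\theta^{-1/3}x^{2/3}\le\ell\le2\theta^{1/3}x^{2/3}.$$
Imposing $u_1=u_{\ell+2}=0$ lowers the positive index by at most $2k$. It also splits $Q_x$ into a form on the sites $2,\dots,\ell+1$ and a form on the remaining sites. Both are decreasing in $x$. If $\mathcal N_0$ is the positive index of the first, then
$$\mathcal N(x/\theta)-\mathcal N(\theta x)\ge\mathcal N_0(x/\theta)-\mathcal N_0(\theta x)-2k. \tag{11}$$

Let $u$ be supported on the sites $2,\dots,\ell+1$, and put $\mathcal E=\sum_j|u_j-u_{j+1}|^2$. Then $\sum_j|u_j|^2\le\ell^2\mathcal E$. With $S_j=g_2+\dots+g_j$, summation by parts gives
$$\sum_ju_j^\top g_ju_j=\sum_{j=2}^{\ell+1}(u_j-u_{j+1})^\top S_j(u_j+u_{j+1})\le2\ell\,\mathcal E\max_{j\le\ell+1}\|S_j\|.$$
The maximum is $O_p(\sqrt\ell)$, by Kolmogorov's inequality and (10). Using $\delta\le x^{2/3}$, we obtain
$$Q_{\theta x}(u)\le\{O_p(\theta^{1/2})+4\theta^{-1/3}-\theta\}\,x\,\mathcal E,$$
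uniformly in $u$. Hence $\mathcal N_0(\theta x)=0$ w.h.p.

Now fix an integer $L$ and a nonzero Lipschitz function $\phi$ supported in $[1/3,2/3]$. Let $\mathbf e$ be the first coordinate vector of $\mathbb R^k$. For $h=0,\dots,L-1$, set $u^{(h)}_j=\phi(Lj/\ell-h)\mathbf e$.

For large $\ell$ these vectors have nonadjacent supports within the sites $2,\dots,\ell+1$, so they are orthogonal for $Q_{x/\theta}$. Each has $\mathcal E=O(1/\ell)$, and $x/(\theta\ell^{3/2})\le\theta^{-1/2}$. Dropping the positive $\delta$ term and using (10),
$$\ell^{-1/2}Q_{x/\theta}(u^{(h)})\ge\ell^{-1/2}\sum_j\phi(Lj/\ell-h)^2c_j(\zeta_j)_{11}-o_p(1).$$
The $L$ sums are independent and centred, with variances bounded away from zero. They satisfy Lyapunov's condition, so their signs converge to independent fair signs. Thus
$$\liminf P(\mathcal N_0(x/\theta)>2k)\ge P(\mathrm{Bin}(L,1/2)>2k).$$
Let $L\to\infty$ and use (11).

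*Case $x\in\mathcal Z_2$.* Put $v=\min(\theta x,1)$ and $z=\delta/(\theta x)$. Then $v\ge x$, $Jv\to\infty$ and $z\le x/\theta$.

Call an even site $j<J$ *marked* if $g_j+zI$ has an eigenvalue in $(0,v/4]$ and $g_{j+1}\preceq-2I$. By Lemma 4, each such site is marked with conditional probability at least $cv$. Comparison with a binomial variable shows that w.h.p. at least $cJv$ sites are marked.

Consider the subspace on which $u_1=0$ and each $u_j$, $j\ge2$, lies in the nonpositive spectral subspace of $g_j+zI$. At each marked site, enlarge it by one eigenvector with eigenvalue in $(0,v/4]$. A marked site, its right neighbour and the edge between them contribute to $Q_{\theta x}$ at most
$$\tfrac v4|u_j|^2-|u_{j+1}|^2-v|u_j-u_{j+1}|^2\le0 .$$
All other contributions are nonpositive. Counting dimensions gives
$$\mathcal N(\theta x)\le k+\mathfrak n(-z)-cJv .$$
By (9), $\mathcal N(x/\theta)\ge k+\mathfrak n(4x/\theta)$. By Lemma 4(a),
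$$\mathfrak n(-z)-\mathfrak n(4x/\theta)=O_p(Jx/\theta)=o_p(Jv).$$
These three bounds prove the claim.

*Case $x\in\mathcal Z_3$.* Put $z=\delta/x$, so that $1/J\le z\le1$ and $x\le z$. By (9), for large $\theta$ the difference $\mathcal N(x/\theta)-\mathcal N(\theta x)$ is at least the number of eigenvalues of $g_2,\dots,g_J$ in
$$V=\big(-\min(\theta z/2,1),\,-z/\theta\big].$$
Since $J|V|\to\infty$, Lemma 4(b) shows that this number is positive w.h.p. ∎

*Proof of Theorem 3.*

**Step 1: the possible large gaps.** Divide each nonempty $\mathcal Z_h$ geometrically into six pieces. The endpoints form a grid of at most $21$ points, and each piece has endpoint ratio at most $J^{1/4}$.

The highest grid point is $J^{3/2}$. The lowest is $\max(\delta,\delta^{3/2})$, which is at most $\delta\sqrt J$. The pieces cover everything in between, except for the interval $(\delta J,1/J)$ when $\delta<J^{-2}$.

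By Lemma 5 and (8), there is a random $\Lambda\ge1$ with $\Lambda=O_p(1)$ such that every grid point is within a factor $\Lambda$ of some $x_j$, and $x_{k+1}\le\Lambda J^{3/2}$. For $j>k$, the interval $(\Lambda x_{j+1},x_j/\Lambda)$ then contains no grid point and lies below $J^{3/2}$. So one of the following holds.

1. The interval is empty or lies within one piece. Then $\rho_j\le\Lambda^2J^{1/4}=o_p(\sqrt T)$.
2. It lies below the grid. Then $\rho_j\le1+\Lambda\delta\sqrt J/x_*=1+\Lambda a/(b\sqrt T)=o_p(\sqrt T)$.
3. It lies within $(\delta J,1/J)$. Then $x_j\le\Lambda/J$, $x_{j+1}\ge\delta J/\Lambda$, and
$$\rho_j\le\Lambda^2\,\frac{1/J+x_*}{\delta J+x_*}\le\Lambda^2(1+\sqrt T\,\Theta).$$

**Step 2: sufficiency.** Suppose that $\Theta\to0$. Along subsequences with $a\le\sqrt T$, Theorem 1(i) applies. Otherwise (8) gives $\sqrt T/\rho_k=O_p(1)$ and shows that the earlier ratios are bounded. By Step 1, all later ratios are uniformly $o_p(\sqrt T)$. By (7), $\hat k=k$ w.h.p.

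**Step 3: the case $\Theta\to\infty$.** Put $j_*=k+\mathfrak n(0)$. Let $\gamma$ be the minimum of $1/J$ and the absolute values of all eigenvalues of $g_2,\dots,g_J$. Lemma 4(a) gives $(J\gamma)^{-1}=O_p(1)$. By (9),
$$x_{j_*}\ge\gamma/4,\qquad x_{j_*+1}\le\delta/\gamma,\qquad\text{and hence}\qquad \rho_{j_*}\ge\tfrac18(J\gamma)^2\sqrt T\,\Theta. \tag{12}$$
The first two inequalities show that $\rho_j=O_p(1)$, uniformly over the indices $j\ne j_*$ in alternative 3.

Lemma 5 at $x=J^{3/2}$, together with (8), gives $\rho_k=O_p(\sqrt T)$. So if $\Theta\to\infty$, then $\hat k=j_*$ w.h.p. Lemma 4 gives $\hat k/J\to k/2$.

**Step 4: necessity.** Suppose that $\Theta\ge c_1>0$ along a subsequence. We show that, for every fixed $\kappa>0$,
$$\liminf P\big(\gamma=1/J,\ x_{k+1}\ge\kappa J^{3/2}\big)>0. \tag{13}$$
On this event $\rho_k\le K\sqrt T/\kappa$ by (8), and $\rho_{j_*}\ge c_1\sqrt T/8$ by (12). Taking $\kappa$ large and using (7) then proves inconsistency.

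Put $\phi_j=(j-1)/J$ and $X=J^{-1/2}\sum_j\phi_j^2(g_j)_{11}$. Consider the $(k+1)$-dimensional space of vectors $u_j=v+h\phi_j\mathbf e$, where $v\in\mathbb R^k$ and $h\in\mathbb R$. We have $\sum_jg_j=\sqrt{TJ}\,\bar G_J$ and $\|\sum_j\phi_jg_j\|=O_p(\sqrt J)$. On this space, therefore, w.h.p.
$$J^{-1/2}Q_{\kappa J^{3/2}}(u)\ge(c\sqrt T-2\kappa)|v|^2-O_p(1)|h||v|+(X-3\kappa)h^2 .$$
So $X\ge4\kappa$ implies $x_{k+1}\ge\kappa J^{3/2}$, outside a set of vanishing probability.

Separate the contribution of the first $T_1$ periods by writing $X=-w\chi+X'$, where
$$\chi=T_1^{-1/2}\sum_{t\le T_1}(G_t-\mathbb EG_t)_{11},\qquad w=\sqrt{TT_1}\sum_{j\ge2}\phi_j^2\Big(\frac1{T_{j-1}}-\frac1{T_j}\Big)\asymp1 .$$
The remainder $X'$ is centred and independent of $\mathcal F_1$. By summation by parts, it is a linear combination of the variables
$$\sqrt T\,T_j^{-1}\sum_{T_1<t\le T_j}(G_t-\mathbb EG_t)_{11},$$
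with coefficients of total absolute value at most $2$. Its variance is therefore bounded.

Lemma 4(a) gives $P(\gamma=1/J\mid\mathcal F_1)\ge(1-K/J)^J\ge c_0>0$. Choose $\kappa'$ such that $P(X'<-\kappa')\le c_0/2$. Conditioning on $\mathcal F_1$,
$$P(\gamma=1/J,\ X\ge4\kappa)\ge\tfrac{c_0}2\,P(w\chi\le-4\kappa-\kappa')-o(1).$$
The right side stays away from zero because $\chi$ has a nondegenerate normal limit. This proves (13) and the theorem. ∎
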